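# The Time Cost of a Leaking Corner: A Sharp Bound for Decomposing Reversible Systems with Integrator States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamilton-Jacobi reachability certifies safety and goal satisfaction at a cost exponential in the state dimension. Decomposition into self-contained subsystems reduces this cost, and is exact for avoiding an intersection of subsystem sets. It is not exact for reaching one, because the subsystems may require different controls. We ask how much time this "leaking corner" can cost. We consider control-affine systems without disturbances in which $k$ integrator states are driven by a shared state. Targets prescribe the final shared state and a convex set for the integrators. Every linear combination of the integrators then defines a subsystem. Suppose that the system is reversible, and that the integrator displacements achievable in time $T$ between the given shared states form a connected set. We prove that if all of these subsystems can reach the target in time $T$, then the full system can reach it in time $(2k-1)T$. The factor $2k-1$ is optimal. It cannot be lowered below $k$ even by using all subsystems that keep $k-1$ combinations, and no finite factor exists without connectedness. Under a similar connectedness assumption, $k$ well-chosen subsystems give the factor $6k-5$ for boxes aligned with them. For systems that can reset their shared state in time $\tau$, such as the Dubins Car, the delay is at most $(k+2)\tau$, with neither reversibility nor connectedness.

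## I. Introduction

Autonomous systems need guarantees that they will avoid some states and arrive at others. Hamilton-Jacobi (HJ) reachability supplies both through the backward reachable set (BRS) [1]. It works on a grid over the state space, which confines it to models with few states.

Chen, Herbert and Tomlin [2] showed how to work on smaller grids when a system splits into self-contained subsystems (SCSs). If the unsafe set is an intersection of back-projected subsystem sets, so is the set of states that cannot avoid it, even when the subsystems share states and controls. The same formula fails for a goal set [3]. Each subsystem may be able to reach its goal while no single control serves all of them. This failure is known as the leaking corner.

Several remedies exist. They correct the value function where it leaks, or keep track of the controls that are admissible for each subsystem [4], [5], [6]. Other decompositions treat missing states as disturbances and accept conservatism [7]. We know of no result that bounds the size of the leak in advance, uniformly over the dynamics.

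This paper asks: *if every subsystem can reach the goal in time $T$, how long can the full system need?* With the two coordinate subsystems of a wheeled robot, the ratio of the two times is unbounded (Section VI). However, the main example of [2], the Dubins Car, has more than two subsystems. Any linear combination of its position coordinates forms an SCS together with the heading. The same holds whenever the $k$ unshared states are integrators. For reversible systems of this kind with connected displacement sets, we show that using all combinations makes the worst-case ratio exactly $2k-1$. The bound involves no Lipschitz constant, no controllability constant and no restriction on $T$.

The proof rests on an intermediate value theorem: every point in the convex hull of a compact connected set $A\subset\mathbb R^k$ is an alternating sum of $2k-1$ points of $A$. Related results say that the sum of $k$ copies of $A$ has interior when $A$ spans $\mathbb R^k$ affinely [8], that $A+(k-1)\operatorname{conv}A$ is convex [9], and that Minkowski averages approach the convex hull [10]. They do not give an exact representation by points of $A$. Our argument combines the halving theorem of Hobby and Rice [11] with digit-by-digit rounding from discrepancy theory [12]. The idea of keeping the cheaper half at each step is due to Stromquist and Woodall [13].

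Our additive bound has a closer precedent. Burago [14] used halving to show that a periodic metric stays within a constant of its stable norm; see [15] for a quantitative version and [16] for HJ equations. What we add there is an explicit constant that is optimal up to $3\tau$.

The paper is organized as follows:

- Sections II and III define the systems, their subsystems and the reconstruction.
- Section IV proves the upper bounds on the leak.
- Section V proves the lower bounds, including the one for larger subsystems.
- Section VI applies the results to a unicycle, the Dubins Car and a system with a fully actuated shared state.

## II. Background

### A. Full System Dynamics

**Definition 1 (Full system).** The state is $z=(p,y)$, with *private state* $p\in\mathbb R^k$ and *shared state* $y\in\mathcal Y$, where $\mathcal Y$ is a product of lines and circles. It evolves by

$$\dot p=f(y,u),\qquad \dot y=g(y,u),\qquad u\in\mathcal U. \tag{1}$$

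The set $\mathcal U$ is compact and convex. The maps $f,g$ are affine in $u$, with bounded coefficients that are Lipschitz in $y$. Controls are measurable. The system is *reversible* if $f,g$ are linear in $u$ and $\mathcal U=-\mathcal U$.

Write $\zeta(t;z,u(\cdot))$ for the trajectory that starts from $z$ at time $0$.

### B. Backward Reachable Sets

**Definition 2 (BRSs).** For a set $\mathcal L$ and a horizon $T>0$, let

$$\mathcal R_T(\mathcal L)=\{z:\exists u(\cdot),\ \zeta(T;z,u(\cdot))\in\mathcal L\},\qquad \mathcal V_T(\mathcal L)=\{z:\forall u(\cdot),\ \zeta(T;z,u(\cdot))\in\mathcal L\}.$$

The set $\mathcal V_T$ is the BRS of [2]. The leaking corner concerns $\mathcal R_T$.

### C. Displacement Sets

Let $D_T(y,y')\subset\mathbb R^k$ be the set of changes in $p$ produced by controls that take the shared state from $y$ to $y'$ in time $T$. It does not depend on the initial $p$. It is compact, since the velocity sets are compact and convex [17]. Concatenating controls gives

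$$D_S(y,y')+D_T(y',y'')\subset D_{S+T}(y,y''). \tag{2}$$

A reversible system can retrace any trajectory and can stand still, so for such a system

$$D_T(y',y)=-D_T(y,y'),\qquad D_S(y,y')\subset D_T(y,y')\quad(S\le T). \tag{3}$$

We will often assume that a displacement set is connected. This is automatic in two common cases.

- If $\mathcal Y=\mathbb R^m$ and $g$ does not depend on $y$, the controls that take $y$ to $y'$ form a convex set, and the displacement varies continuously along its segments.
- If a throttle input can scale $f$ down to zero without affecting $g$, every nonempty displacement set is star-shaped.

## III. Problem Formulation

### A. Definitions

*1) Subsystems.* For a linear map $P$ on $\mathbb R^k$, let $\operatorname{proj}_P(z)=(Pp,y)$. This state has dynamics $(Pf,g)$, so it forms an SCS in the sense of [2]. Write $\mathcal R^P_T$ for its BRS. We say that subsystem $P$ *reaches $\mathcal L$ from $z$ in time $T$* if

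$$\operatorname{proj}_P(z)\in\mathcal R^P_T(\operatorname{proj}_P\mathcal L).$$

When $Pp=a\cdot p$ for a vector $a$, we call the subsystem *scalar* and label it by $a$. It has dimension $1+\dim\mathcal Y$.

*2) Targets and reconstruction.* A *docking target* is a set $\mathcal L=C\times\{y'\}$ with $C\subset\mathbb R^k$ compact and convex. Its reconstructed BRS is

$$\widehat{\mathcal R}_T(\mathcal L)=\bigcap_{a\in\mathbb R^k}\operatorname{proj}_a^{-1}\big(\mathcal R^a_T(\operatorname{proj}_a\mathcal L)\big)\ \supset\ \mathcal R_T(\mathcal L). \tag{4}$$

The subsystems must be compared at the same final shared state. For example, if $\dot y=u$ and $\dot p=(-\sin y,\cos y)u$, then $p$ stays on a circle. With $y'$ free, every scalar subsystem reaches the projection of the center, but the full system never reaches the center. Corollary 1 handles general targets one value of $y'$ at a time.

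*3) Sums of sets.* We write $n*A$ for the Minkowski sum of $n$ copies of $A$, with $0*A=\{0\}$, and $nA$ for the dilate. The closed Euclidean unit ball of $\mathbb R^k$ is $\mathbb B$.

### B. Goals of This Paper

We seek the smallest horizon $T'$ for which $\widehat{\mathcal R}_T(\mathcal L)\subset\mathcal R_{T'}(\mathcal L)$. We also ask whether $k$ subsystems can replace the infinite family in (4), and whether subsystems of higher dimension would do better.

## IV. Bounding the Leak

### A. Convex Hulls and Rounding

We first identify what the scalar subsystems certify.

**Lemma 1.** Let $\mathcal L=C\times\{y'\}$ be a docking target and $D=D_T(y,y')$. If $(p,y)\in\widehat{\mathcal R}_T(\mathcal L)$, then $C-p$ meets $\operatorname{conv}D$. The converse holds if $D$ is connected.

*Proof.* Membership means that $a\cdot(C-p)$ meets $a\cdot D$ for every $a$. In that case the compact convex sets $C-p$ and $\operatorname{conv}D$ cannot be strictly separated, so they meet. If $D$ is connected, then $a\cdot D$ is an interval and equals $a\cdot\operatorname{conv}D$, which gives the converse. ∎

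The task is therefore to realize a convex combination of displacements by one trajectory. We do so by rounding weights to integers.

A *step function* is a right-continuous function $h:\mathbb R\to\mathbb R$ that is constant apart from finitely many jumps $\Delta h(t)$, all located in $[0,1]$. Put $\operatorname{Var}h=\sum_t|\Delta h(t)|$. For a continuous path $\gamma$ on $[0,1]$, let $\int h\,d\gamma$ be the sum, over the intervals of constancy of $h$ in $[0,1)$, of the value of $h$ times the increment of $\gamma$.

**Lemma 2 (Rounding).** Let $\gamma:[0,1]\to\mathbb R^k$ and $\ell:[0,1]\to\mathbb R$ be continuous. Let $h$ be a step function whose values are dyadic rationals, and are integers outside $[0,1)$. Then there is an integer-valued step function $H$ with $\lfloor h\rfloor\le H\le\lceil h\rceil$ such that

$$\int H\,d\gamma=\int h\,d\gamma,\qquad \operatorname{Var}H+\int H\,d\ell<\operatorname{Var}h+\int h\,d\ell+2k. \tag{5}$$

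*Proof.* Suppose the values of $h$ are multiples of $2^{-b}$, with $b\ge1$. We remove the last binary digit. Let $O\subset[0,1)$ be the set where $2^bh$ is odd, and define the continuous path $\Gamma(t)=\int 1_{O\cap[0,t)}\,d\gamma$.

For $x$ in the unit sphere of $\mathbb R^{k+1}$, put $t_0=0$ and $t_i=x_1^2+\dots+x_i^2$. The map

$$x\mapsto\sum_{i=1}^{k+1}\operatorname{sign}(x_i)\big(\Gamma(t_i)-\Gamma(t_{i-1})\big)\in\mathbb R^k$$

is continuous and odd. By the Borsuk–Ulam theorem it has a zero. This gives a function $\sigma:[0,1)\to\{\pm1\}$, with at most $k$ sign changes, such that $\int\sigma1_O\,d\gamma=0$. Define

$$h_\pm=h\pm2^{-b}\sigma1_O .$$

Both functions take values in $2^{1-b}\mathbb Z$, lie between $\lfloor h\rfloor$ and $\lceil h\rceil$, and have the same integral against $\gamma$ as $h$.

At a given point, let $i$ be the jump of $2^bh$ and $j\in\{0,\pm1,\pm2\}$ the jump of $\sigma1_O$. The mean absolute jump of $2^bh_+$ and $2^bh_-$ is

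$$\tfrac12\big(|i+j|+|i-j|\big)=\max\{|i|,|j|\}.$$

If $j=0$, this equals $|i|$. If $|j|=1$, exactly one side of the point lies in $O$, so $i$ is odd and the mean again equals $|i|$. If $|j|=2$, the point is a sign change of $\sigma$ and the mean is at most $|i|+2$. Hence the mean of $\operatorname{Var}h_\pm$ is at most $\operatorname{Var}h+2k\,2^{-b}$.

The mean of $\int h_\pm\,d\ell$ is $\int h\,d\ell$. So one of the two choices raises $\operatorname{Var}h+\int h\,d\ell$ by at most $2k\,2^{-b}$. Make that choice and repeat with $b-1,\dots,1$. The total increase is at most $2k(1-2^{-b})<2k$. ∎

**Proposition 1.** Let $A\subset\mathbb R^k$ be nonempty, compact and connected, and let $n\ge1$ be an integer. Then

$$n\operatorname{conv}A\ \subset\ (n+k-1)*A-(k-1)*A. \tag{6}$$

*Proof.* The right side is compact. It therefore suffices to treat $x=\sum_iw_i\alpha_i$, where $\alpha_i\in A$ and the weights $w_i\ge0$ are dyadic with sum $n$.

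The open $\epsilon$-neighborhood $A_\epsilon$ of $A$ is connected and open, hence path-connected. Choose a path $\gamma$ in it with $\gamma(t_i)=\alpha_i$. Put $h=\sum_iw_i1_{[t_i,\infty)}$, so that $\operatorname{Var}h=n$. Apply Lemma 2 with $\ell=0$. Both $h$ and $H$ equal $0$ on $(-\infty,0)$ and $n$ on $[1,\infty)$. Summation by parts gives

$$x=n\gamma(1)-\int h\,d\gamma=n\gamma(1)-\int H\,d\gamma=\sum_t\Delta H(t)\,\gamma(t).$$

Let $N_+$ and $N_-$ be the total upward and downward jumps of $H$. These are integers with $N_+-N_-=n$ and $N_++N_-<n+2k$. Hence $N_-\le k-1$.

After adding cancelling pairs of terms, we obtain $x\in(n+k-1)*A_\epsilon-(k-1)*A_\epsilon$. Letting $\epsilon\to0$ proves (6). ∎

### B. The Main Bound

**Theorem 1 (Time cost of the leak).** Suppose that (1) is reversible and $D_T(y,y')$ is connected. Then

$$\operatorname{conv}D_T(y,y')\subset D_{(2k-1)T}(y,y').$$

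Consequently, for every docking target $\mathcal L=C\times\{y'\}$ and every $p$,

$$(p,y)\in\widehat{\mathcal R}_T(\mathcal L)\ \Longrightarrow\ (p,y)\in\mathcal R_{(2k-1)T}(\mathcal L).$$

*Proof.* By Proposition 1 with $n=1$, every point of the convex hull has the form

$$d_1-d_2+d_3-\dots+d_{2k-1},\qquad d_i\in D_T(y,y').$$

Run the trajectory for $d_1$ from $y$ to $y'$. Run the one for $d_2$ backward to $y$, and continue alternating. By (2) and (3), this ends at $y'$ after time $(2k-1)T$ with the required displacement. Lemma 1 gives the second statement. ∎

The bound extends to arbitrary targets and to both kinds of BRS. Define

$$\widetilde{\mathcal R}_T(\mathcal L)=\{(p,y):\ \big(p+\operatorname{conv}D_T(y,y')\big)\times\{y'\}\text{ meets }\mathcal L\text{ for some }y'\},$$

$$\widetilde{\mathcal V}_T(\mathcal L)=\{(p,y):\ \big(p+\operatorname{conv}D_T(y,y')\big)\times\{y'\}\subset\mathcal L\text{ for all }y'\}.$$

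The scalar subsystems determine these sets. Indeed, the support function of $D_T(y,y')$ at $a$ is the largest change that subsystem $a$ can make in $a\cdot p$.

**Corollary 1.** Suppose that (1) is reversible and every $D_T(y,y')$ is connected or empty. Put $T'=(2k-1)T$. Then for every set $\mathcal L$,

$$\mathcal R_T(\mathcal L)\subset\widetilde{\mathcal R}_T(\mathcal L)\subset\mathcal R_{T'}(\mathcal L),\qquad \mathcal V_{T'}(\mathcal L)\subset\widetilde{\mathcal V}_T(\mathcal L)\subset\mathcal V_T(\mathcal L). \tag{7}$$

*Proof.* Replacing $\operatorname{conv}D_T$ by $D_S$ in the two definitions gives $\mathcal R_S$ and $\mathcal V_S$. Now use $D_T\subset\operatorname{conv}D_T\subset D_{T'}$. ∎

### C. Using Only $k$ Subsystems

The formula of [2] uses one subsystem for each private coordinate. It also has a guarantee, once the coordinates are chosen well.

**Theorem 2 (Adapted coordinates).** Suppose that (1) is reversible and $K=D_{2T}(y',y')$ is connected. There is a basis $a_1,\dots,a_k$, determined by $K$, with the following property. For all compact intervals $I_j$, the target $\mathcal L=\{p:a_j\cdot p\in I_j\ \forall j\}\times\{y'\}$ satisfies

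$$\mathcal R_T(\mathcal L)\ \subset\ \bigcap_{j=1}^k\operatorname{proj}_{a_j}^{-1}\big(\mathcal R_T^{a_j}(I_j\times\{y'\})\big)\ \subset\ \mathcal R_{(6k-5)T}(\mathcal L).$$

*Proof.* The first inclusion is immediate. For the second, note that $K$ is compact and symmetric and contains $0$. Let $r$ be the dimension of its span. Choose $v_1,\dots,v_r\in K$ spanning a parallelotope of maximal $r$-dimensional volume. Extend them to a basis of $\mathbb R^k$, and let $a_1,\dots,a_k$ be the dual basis. For $x\in K$, Cramer's rule gives $|a_j\cdot x|\le1$ when $j\le r$, and $a_j\cdot x=0$ when $j>r$.

Let $(p,y)$ lie in the intersection. For each $j$ there is $d_j\in D_T(y,y')$ with $a_j\cdot(p+d_j)\in I_j$. By (2) and (3), $d_j-d_1\in K$. Put

$$e=\sum_{j=2}^r\big(a_j\cdot(d_j-d_1)\big)v_j\ \in\ (k-1)\operatorname{conv}K .$$

Then $a_j\cdot(d_1+e)=a_j\cdot d_j$ for every $j$, so $(p+d_1+e,y')\in\mathcal L$.

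If $k=1$, then $e=0$ and we are done. Otherwise Proposition 1 with $n=k-1$, together with $K=-K$, gives $e\in(3k-3)*K$. By (2), $d_1+e\in D_{T+2T(3k-3)}(y,y')$. ∎

Nearly optimal coordinates can themselves be found from subsystem computations. Awerbuch and Kleinberg [18] proved the following. Given a compact set spanning $\mathbb R^k$ and an oracle that maximizes linear functions over it, $O(k^2\log k)$ calls yield a basis in the set in which every point of the set has coordinates in $[-2,2]$. With such a basis, the proof above uses $n=2k-2$ and gives the factor $8k-7$.

**Algorithm 1 (SCS formulation for reaching).** Assume the hypotheses of Theorem 2, and that $K$ spans $\mathbb R^k$.

1. Run the method of [18] on $K$. Answer a query $a$ by solving the optimal control problem of subsystem $a$ and integrating (1) along the optimal control. Let $a_1,\dots,a_k$ be dual to the resulting basis.
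2. For a box target in these coordinates, compute the BRS of each subsystem $a_j$ at horizon $T$.
3. Intersect the back projections. The result lies between $\mathcal R_T(\mathcal L)$ and $\mathcal R_{(8k-7)T}(\mathcal L)$.

Every optimal control problem in this algorithm has dimension $1+\dim\mathcal Y$.

### D. Systems That Can Reset Their Shared State

**Definition 3 (Reset time).** The system has *reset time* $\tau>0$ on $\mathcal Y_0\subset\mathcal Y$ if there is a continuous map $c:\mathcal Y_0\to\mathbb R^k$ such that

$$c(y_2)-c(y_1)\in D_S(y_1,y_2)\qquad\text{for all }y_1,y_2\in\mathcal Y_0\text{ and all }S\ge\tau.$$

Such a maneuver, called a *reset*, moves the shared state with no net change in $q=p-c(y)$.

**Theorem 3 (Additive bound).** Suppose that (1) has reset time $\tau$ on a set $\mathcal Y_0$ that contains every shared trajectory of duration $T$ from $y$ to $y'$. Then

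$$\operatorname{conv}D_T(y,y')\subset D_{T+(k+2)\tau}(y,y').$$

In particular, if $\mathcal Y_0=\mathcal Y$, then (7) holds with $T'=T+(k+2)\tau$, and $\widehat{\mathcal R}_T(\mathcal L)\subset\mathcal R_{T'}(\mathcal L)$ for docking targets. Neither reversibility nor connectedness is needed.

*Proof.* By compactness it suffices to treat a dyadic convex combination $x=\sum_iw_id_i$ of points $d_i\in D_T(y,y')$. Choose a trajectory for each $d_i$. Parametrize it by an interval $J_i=[\alpha_i,\beta_i)\subset(0,1)$, where these intervals have disjoint closures.

Let $\gamma$ and $\ell$ be continuous, and constant between the $J_i$. On $J_i$, let $\gamma$ have the increments of $q$ along trajectory $i$, and let $\ell$ increase by $2/\tau$ times the elapsed time. Put $h=\sum_iw_i1_{J_i}$. Then

$$\operatorname{Var}h=2,\qquad \int h\,d\ell=2T/\tau,\qquad \int h\,d\gamma=x-c(y')+c(y).$$

The function $H$ from Lemma 2 takes values in $\{0,1\}$ and vanishes outside the $J_i$. It thus selects $N$ pieces of trajectories, of total duration $\Lambda$, with $\operatorname{Var}H=2N$. By (5),

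$$\Lambda+N\tau<T+(k+1)\tau.$$

Run the pieces in turn. Use $N+1$ resets to get from $y$ to the first piece, from each piece to the next, and from the last piece to $y'$. This takes less than $T+(k+2)\tau$, and we lengthen one reset to make the duration exact. The change in $q$ is $\int H\,d\gamma=x-c(y')+c(y)$, so the change in $p$ is $x$. The remaining statements follow as in Corollary 1 and Theorem 1. ∎

**Corollary 2 (Fully actuated shared state).** Suppose that (1) is reversible, $\mathcal Y=\mathbb R^m$, $\mathcal U=\mathcal U_1\times\mathcal U_2$ and $\dot y=u_1$, where $\mathcal U_1$ is the unit ball of a norm. Then

$$\operatorname{conv}D_T(y,y')\subset D_{(k+3)T}(y,y').$$

*Proof.* In this norm, every shared trajectory of duration $T$ from $y$ to $y'$ stays in the ball $\mathcal Y_0$ of radius $T/2$ about the midpoint $y_*$ of $y$ and $y'$. Let $c(y_1)$ be the displacement along the straight segment from $y_*$ to $y_1$ with $u_2=0$. It is continuous in $y_1$. Going straight to $y_*$, waiting, and going straight out again is a reset. So Theorem 3 applies with $\tau=T$. ∎

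## V. Optimality of the Bounds

One might expect larger subsystems to remove most of the leak. The next theorem shows that, in the worst case, they improve Theorem 1 by less than a factor of two.

**Theorem 4 (Lower bounds).** Let $k\ge2$. In each case below there are a reversible system (1), a horizon $T$, an initial state $(0,y)$ and a point target $(d,y)$ with the stated properties.

(a) For any $\kappa<2k-1$: the set $D_T(y,y)$ is connected, every scalar subsystem reaches the target in time $T$, and the full system cannot reach it in time $\kappa T$.

(b) For any $\kappa<k$: the set $D_T(y,y)$ is connected, every subsystem with $\operatorname{rank}P\le k-1$ reaches the target in time $T$, and the full system cannot reach it in time $\kappa T$.

(c) For any $\kappa<\infty$: the conclusion of (b) holds without the connectedness of $D_T(y,y)$.

We need two constructions. The first turns a curve into a displacement set.

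**Lemma 3.** Let $\gamma:[0,1]\to\mathbb R^k$ be Lipschitz with $\gamma(0)=0$, and let $K$ be the union of the images of $\gamma$ and $-\gamma$. Let $\eta\ge0$, $0<\epsilon<1/6$ and $T=1+2\epsilon$. There are a reversible system and a shared state $y$ such that

$$D_T(y,y)=K+\eta T\,\mathbb B,$$

and, for every integer $N\ge1$,

$$D_S(y,y)\subset(N-1)*K+\eta S\,\mathbb B\qquad\text{whenever }S<N(1-2\epsilon). \tag{8}$$

*Proof.* Extend $\gamma$ to $\mathbb R$ by constants. Choose smooth functions $\varphi,\psi$ on the circle $\mathbb R/\mathbb Z$ as follows. The function $\varphi$ vanishes on the arc $[\epsilon,1-\epsilon]$ and has $\varphi(0)=1/\epsilon$. The function $\psi$ vanishes outside $(\epsilon,1-\epsilon)$ and has integral $1$. With shared state $(\theta,\lambda)\in(\mathbb R/\mathbb Z)\times\mathbb R$, consider

$$\dot\theta=u_1,\qquad \dot\lambda=\varphi(\theta)u_2,\qquad \dot p=\psi(\theta)\gamma(\lambda)u_1+\eta v,$$

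where $|u_1|,|u_2|\le1$ and $v\in\mathbb B$. Let $y=(0,0)$.

Take a trajectory from $y$ to $y$, and a maximal open time interval on which $\theta\in(\epsilon,1-\epsilon)$. On this interval $\lambda$ is constant. If $\theta$ leaves the arc where it entered, the first term of $\dot p$ integrates to $0$. If it crosses the arc, that term integrates to $\pm\gamma(\lambda)$, and the crossing takes time at least $1-2\epsilon$. Summing over these intervals proves (8).

Since $T<2(1-2\epsilon)$, it follows that $D_T(y,y)\subset K+\eta T\mathbb B$. Conversely, the system can set $\lambda$ to any value in $[0,1]$ in time $\epsilon$, go once around the circle in either direction, and return $\lambda$ to $0$. Holding $v$ constant throughout gives the reverse inclusion. ∎

The second construction gives a connected set that every line through a point $d$ approaches, although short sums of its points miss $d$.

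**Lemma 4.** Let $k\ge2$ and $d=(\frac12,\dots,\frac12)$. There are closed $\mathbb Z^k$-periodic sets $E\subset F\subset\mathbb R^k$ such that $0\in E$, any two points of $F$ are joined by a polygonal path in $F$, and:

1. every line through $d$ is at distance zero from $E$;
2. $d$ is not an integer combination of points of $E$;
3. $d\notin(k-1)*(F\cup-F)$.

*Proof.* We work in the torus $\mathbb T^k=\mathbb R^k/\mathbb Z^k$. A *subtorus* is a nontrivial closed connected subgroup. There are countably many, and the closure of the image of any line through $0$ is one of them.

*Limits of subtori.* Any sequence of distinct $j$-dimensional subtori $G_n$ has a subsequence that converges in the Hausdorff metric. The limit $G$ is a closed connected subgroup, and we claim $\dim G>j$. Indeed, $G$ is the common kernel of finitely many characters. For large $n$ each of them is uniformly close to $1$ on $G_n$, hence trivial on $G_n$, because the circle has no small subgroups. Thus $G_n\subset G$. Since the $G_n$ are distinct, $\dim G>j$.

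*Construction.* A *thread* is a polygonal path in $\mathbb R^k$ with $k$ edges. For $j=k,\dots,1$ we build compact sets $E_j\subset F_j\subset\mathbb T^k$ such that $E_j$ meets $d+G$ for every subtorus $G$ of dimension at least $j$.

Let $E_k=\{0\}$, and let $F_k$ be the image of $k$ threads joining $0$ to the standard basis vectors. Given $E_{j+1}$ and $F_{j+1}$, list the $j$-dimensional subtori as $G_1,G_2,\dots$. By the previous paragraph and the property of $E_{j+1}$,

$$\operatorname{dist}(d+G_n,E_{j+1})\to0.$$

Take integer vectors $g_{n,1},\dots,g_{n,j}$ that form a basis of the tangent space of $G_n$. Choose points

$$b_n=d+\sum_{l=1}^j t_{n,l}\,g_{n,l}$$

whose images in $\mathbb T^k$ have distance tending to $0$ from $E_{j+1}$. Join $b_n$ by a thread to a point that projects into $E_{j+1}$, with thread diameters tending to $0$. Add the images of these points to $E_{j+1}$, and the images of these threads to $F_{j+1}$. The resulting sets $E_j,F_j$ are compact, since the added pieces shrink and are attached to the compact set $E_{j+1}$.

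The *parameters* of the construction are the numbers $t_{n,l}$ from all stages and the coordinates of all interior vertices of threads. There are countably many, and each may be chosen in an open interval. We choose them algebraically independent over $\mathbb Q$.

Let $E$ and $F$ be the preimages of $E_1$ and $F_1$. Translates of the first $k$ threads connect $\mathbb Z^k$, and every later thread is attached to a point from an earlier stage. Hence $F$ is polygonally connected.

*Property 1.* The closure of the image of a line through $d$ is $d+G$ for some subtorus $G$, and this set meets $E_1$.

*Property 2.* Suppose that $d$ is congruent modulo $\mathbb Z^k$ to an integer combination of the points $b_n$ from all stages. A nonzero coefficient would give a nontrivial rational affine relation among the $t_{n,l}$. So all coefficients vanish and $d\in\mathbb Z^k$, which is false.

*Property 3.* Suppose that

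$$d\equiv\sum_{i=1}^{k-1}\sigma_i\big((1-r_i)\alpha_i+r_i\beta_i\big)\pmod{\mathbb Z^k},$$

where $\sigma_i=\pm1$, $r_i\in[0,1]$, and $[\alpha_i,\beta_i]$ is an edge of a thread. Collect the coefficient of each vertex.

If an interior vertex had a nonzero coefficient, we could solve for it. Its $k$ coordinates would then lie in the field generated by the other parameters and $r_1,\dots,r_{k-1}$. That field has transcendence degree at most $k-1$ over the other parameters, contradicting algebraic independence. So every interior vertex has coefficient zero.

Now fix a thread with vertices $m_0,\dots,m_k$, and orient each edge from $m_{l-1}$ to $m_l$. Let $n_l=\sum\sigma_i$ and $\rho_l=\sum\sigma_ir_i$, summed over the terms on edge $l$. The vanishing coefficient of $m_l$ gives

$$\rho_l+n_{l+1}-\rho_{l+1}=0\qquad(1\le l<k).$$

There are $k$ edges and only $k-1$ terms, so some $\rho_l$ is $0$. Hence all $\rho_l$ are integers. The coefficients $n_1-\rho_1$ of $m_0$ and $\rho_k$ of $m_k$ are therefore integers. The endpoints of threads lie in $E$, so this contradicts Property 2. ∎

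*Proof of Theorem 4.* (a) Apply Lemma 3 with $\eta=0$ to the staircase curve with components

$$\gamma_j(\lambda)=\min\{1,\max\{0,\,k\lambda-j+1\}\},\qquad j=1,\dots,k.$$

The set $K=D_T(y,y)$ is connected and symmetric, and it spans $\mathbb R^k$. For small $\delta>0$, the point $d$ with $d_j=(-1)^j\delta$ lies in $\operatorname{conv}K$. By Lemma 1, every scalar subsystem reaches the target in time $T$.

Suppose that $d=\sum_{i=1}^M\sigma_i\gamma(\lambda_i)$ with $\sigma_i=\pm1$ and $\lambda_i\in[0,1]$. Define the integer-valued function $h(\lambda)=\sum_i\sigma_i1_{\{\lambda<\lambda_i\}}$. Its mean over $[(j-1)/k,\,j/k)$ is $d_j$. So $h$ takes values $\le-1$ and $\ge1$ alternately on these $k$ intervals, and $h(1)=0$. Its variation is therefore at least $2(k-1)+1$, which forces $M\ge2k-1$.

By (8), the full system needs time at least $(2k-1)(1-2\epsilon)$. This exceeds $\kappa T$ when $\epsilon$ is small.

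(b) Take $d,E,F$ from Lemma 4. The set $(k-1)*(F\cup-F)$ is the preimage of a compact subset of $\mathbb T^k$, so it is closed. Its distance $\delta$ from $d$ is positive. Put $\eta=\delta/k$.

Every line through $d$ passes at distance less than $\eta$ from some point of $E$, and the same point serves all nearby directions. The set of directions is compact. Hence there is a finite set $E'\subset E$ such that $E'+\eta\mathbb B$ meets every line through $d$.

Let $\gamma$ be a polygonal path in $F$ that starts at $0$ and visits $E'$, and apply Lemma 3. The set $D_T(y,y)$ is connected and contains $E'+\eta\mathbb B$. If $\operatorname{rank}P\le k-1$, then $d+\ker P$ contains a line through $d$, so $Pd\in PD_T(y,y)$. Thus subsystem $P$ reaches the target in time $T$.

If $S<k(1-2\epsilon)$, then $\eta S<\delta$, and (8) shows that $d\notin D_S(y,y)$. It remains to take $\epsilon$ small.

(c) Fix an integer $N\ge\max\{1,\kappa\}$. By Property 2 and compactness, the distance $\delta$ from $d$ to $N*(E\cup-E)$ is positive. Put $\eta=\delta/(2N)$, and choose $E'=\{b_1,\dots,b_m\}$ as in (b). On $\mathcal Y=\mathbb T^m$ consider

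$$\dot y=u,\qquad \dot p=\sum_ib_iu_i+\eta v,\qquad \|u\|_1\le1,\quad v\in\mathbb B.$$

Take $y=0$ and $T=1$. Then $D_1(0,0)\supset E'+\eta\mathbb B$, so every subsystem with $\operatorname{rank}P\le k-1$ reaches the target. On any loop of duration $N$, the vector $\int u\,dt$ is integral and has $1$-norm at most $N$. Hence

$$D_N(0,0)\subset N*(E\cup-E)+N\eta\mathbb B,$$

and this set does not contain $d$. ∎

## VI. Examples

### A. The Unicycle

Consider $\dot p=v(\cos\theta,\sin\theta)$ and $\dot\theta=\omega$, with $|v|,|\omega|\le1$. This system is reversible, and $v$ is a throttle, so its nonempty displacement sets are connected.

Ask for the sideways displacement $d=(\delta,-\delta)$, with initial and final heading $\pi/4$. The subsystem $(p_x,\theta)$ succeeds in time $\sqrt2\,\delta$ by driving forward. The subsystem $(p_y,\theta)$ succeeds in the same time by driving backward.

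For $a=(1,-1)/\sqrt2$, however, $|a\cdot\dot p(t)|\le|\theta(t)-\pi/4|\le t$. The full system therefore needs time at least $\sqrt\delta$. The coordinate subsystems are wrong by a factor that is unbounded as $\delta\to0$.

With all scalar subsystems, Theorem 1 bounds the factor by $3$ at every scale. With two adapted subsystems, Theorem 2 bounds it by $7$.

### B. The Dubins Car

Now fix the speed $v>0$ and let $|\omega|\le\bar\omega$. This system is not reversible. Put

$$c(\theta)=\frac{v}{\bar\omega}(\sin\theta,-\cos\theta).$$

Then $p-c(\theta)$ is the center of the tightest left turn, and it stays fixed during that turn. The car can reach any heading by turning left for less than $2\pi/\bar\omega$. It can then spend any time of at least $2\pi/\bar\omega$ driving one full circle.

So the reset time is at most $4\pi/\bar\omega$. By Theorem 3, the two-dimensional subsystems determine both BRSs of every target, in the sense of (7), up to a delay of $16\pi/\bar\omega$ at every horizon.

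### C. A Fully Actuated Shared State

The linear growth in $k$ persists when the shared dynamics are as simple as possible. Let $y\in\mathbb R^k$ and

$$\dot y=u,\qquad \dot p_j=\varphi_j(y)v_j,\qquad \|u\|_1\le1,\quad |v_j|\le1.$$

Here $\varphi_j$ is a smooth bump, positive at the basis vector $e_j$ and supported within $1$-norm distance $\epsilon$ of it. Take $y=y'=0$ and $T=2$.

The set $D_2(0,0)$ is connected and contains a segment about $0$ on every coordinate axis. For small $\delta>0$, every scalar subsystem therefore reaches the displacement $(\delta,\dots,\delta)$ in time $2$. The full system must visit all $k$ bumps, which takes time at least $2k(1-\epsilon)$.

Thus the best factor in Corollary 2 lies between $k$ and $k+3$. This system also has reset time $2$ on the unit ball, with $c=0$. So the best coefficient of $\tau$ in Theorem 3 lies between $k-1$ and $k+2$.

## VII. Conclusions and Future Work

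For reversible systems with $k$ integrator states and connected displacement sets, a leaking corner costs at most a factor $2k-1$ in time once all scalar subsystems are used. This factor is exact in the worst case. Subsystems that keep $k-1$ combinations of the integrators can still be wrong by a factor arbitrarily close to $k$. For systems that can reset their shared state, the cost is a delay that does not grow with the horizon.

The results do not cover disturbances, or private states with dynamics of their own, as in the quadrotor decomposition of [2]. The joint control is obtained from the Borsuk–Ulam theorem, and we give no efficient way to compute it for large $k$. These extensions remain open, as do the exact constants in Theorems 2 and 3.
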